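# A Short Proof of Twice-Universal Simulation for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Martín, Merhav, Seroussi, and Weinberger simulate a finite-alphabet Markov source of unknown order by drawing uniformly among the sequences that share the estimated order and the corresponding type of a training sequence. Their main theorem bounds the change in the probability law and the loss of conditional entropy in terms of the error probabilities of the order estimator. Its proof rests on Whittle's formula and a lower bound on the cofactor in that formula. We give an elementary proof that needs no formula for the size of a type class. The point is that, within a type class of the true order, all sequences whose order is not overestimated fall in a single class of the simulator. The proof holds for every sequence length and sharpens both entropy bounds.

## I. INTRODUCTION

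In universal simulation, a training sequence $X$ of length $n$ is emitted by an unknown member $P$ of a family of sources. From $X$ and an unlimited supply of random bits, a simulator produces a sequence $Y$ of the same length, with two aims:

C1. $Y$ has the same law as $X$, whichever member of the family is in force.

C2. Subject to C1, the mutual information $I(X;Y)$ is minimal.

For Markov sources of known order $k$, Merhav and Weinberger [3] showed that both aims are met by drawing $Y$ uniformly from the $k$-th order type class of $X$. Seroussi [4] developed a counterpart for individual sequences, based on Lempel–Ziv parsing.

For unknown order, Martín, Merhav, Seroussi, and Weinberger [1] proposed the following scheme:

a. Estimate the order from $X$ by penalized maximum likelihood.

b. Choose $Y$ uniformly among the sequences that yield the same estimate and have the same type of that order.

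Their main result [1, Theorem 1] bounds the departure from C1 by the probability of underestimating the order. It bounds the loss in $H(Y|X)$ by terms involving probabilities of overestimating it. When these are small, the scheme does essentially as well as if $k$ were known, and is called *twice-universal*. Seroussi and Weinberger [6] later used the same classes for random number generation.

The hard step in [1] is pointwise. Its Lemma 2 shows that every class of the simulator fills almost all of the type class from which it is cut. This takes Whittle's formula [5], a lower bound on a cofactor, and a change of measure to the empirical source of the type. The lemma is then applied at each order $i\le k$.

This paper shows that the step can be dropped. We condition on the type of the *true* order. The training sequence is then uniformly distributed, and the sequences that are not overestimated all lie in one class. The fraction they occupy is therefore just the conditional probability of not overestimating, and averaging finishes the proof. The argument is in the spirit of Fano's inequality [7]. Averaging the logarithm of a subclass size over a type class also appears, for a different partition, in [6, Eq. (13)]. Our treatment of the output law is that of [1].

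Section II sets up notation, and Section III proves the main theorem. Section IV, on which nothing else depends, proves the individual-sequence bounds along the lines sketched in [1], also without Whittle's formula. Theorem numbers and comparisons refer to the extended abstract [1]; the text of the journal version [2] was not available to us.

## II. PRELIMINARIES

Let $\mathcal A$ be an alphabet of finite size $\alpha\ge2$, and fix $n\ge1$. The letters $x,y,z$ denote sequences in $\mathcal A^n$, extended to times $t\le0$ by a fixed symbol. Logarithms are to base $\alpha$, so that $\log|\mathcal A^n|=n$, and $0\log0=0$.

Let $\mathcal P_k$ be the family of Markov sources of order $k$, which assign probabilities
$$P(x)=\prod_{t=1}^nP(x_t\mid x_{t-k},\dots,x_{t-1}).$$
For a string $s$, let $n_x(s)$ count the times $t\in\{1,\dots,n\}$ at which an occurrence of $s$ in $x$ ends. The *type class* $T_k(x)$ consists of all $z$ with $n_z(s)=n_x(s)$ for every $s\in\mathcal A^{k+1}$. The number $N_{n,k}$ of these classes is at most
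$$L_k=(n+1)^{\alpha^{k+1}}.$$
Every $P\in\mathcal P_k$ is constant on each of them. Since $n_x(s)=\sum_a n_x(as)$, types are nested: $T_k(x)\subseteq T_i(x)$ for $i\le k$.

The counts of $T=T_k(x)$ define an empirical source $\hat P_T\in\mathcal P_k$, with arbitrary transitions from states that have no counts. It maximizes the likelihood of $x$ and defines the empirical conditional entropy $\hat H_k$:
$$\max_{P\in\mathcal P_k}P(x)=\hat P_T(x)=\alpha^{-n\hat H_k(x)}.\tag{1}$$

Given a penalty $f(n)>0$, the order estimator is
$$\hat k(x)=\arg\min_{i\ge0}\{\hat H_i(x)+\alpha^if(n)\},\tag{2}$$
with ties broken by any fixed ranking of the orders. The sets
$$M(x)=\{z\in T_{\hat k(x)}(x):\hat k(z)=\hat k(x)\}$$
partition $\mathcal A^n$. We call them *simulation classes*. Given $X\sim P\in\mathcal P_k$, the simulator draws $Y$ uniformly from $M(X)$. We write $Q$ for the law of $Y$, and
$$P_{\rm under}=P(\hat k<k),\qquad P_{\rm over}=P(\hat k>k).$$

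The main theorem uses only one property of the estimator.

*Lemma 1:* If $T$ is a type class of order $k$, then the set $\{x\in T:\hat k(x)\le k\}$ is contained in a single simulation class.

*Proof.* By nesting, the scores in (2) of the orders $0,\dots,k$ are constant on $T$. Every member of the set therefore has the same estimate $i$, the best of these orders. By nesting again, the members share their type of order $i$. ∎

Lemma 1 restates the elementary observation [1, Lemma 1(c)] that $z\in T_{\hat k(x)}(x)$ implies $\hat k(z)\ge\hat k(x)$. Applying that implication in both directions to two members of the set gives the lemma. Theorem 1 below thus also covers any other tie-breaking policy for which the observation holds.

The next lemma collects standard error estimates (cf. [1, Lemma 1] and [8]). It is not used in the proof of Theorem 1, but shows that the bounds there are small.

*Lemma 2:* Let $P\in\mathcal P_k$.

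(a) If $nf(n)\ge6\alpha\log(n+1)$, then $P_{\rm over}\le2L_k^{-4}$.

(b) If $f(n)\to0$, all transition probabilities of $P$ are positive, and $k$ is the least order of $P$, then $P_{\rm under}$ decays exponentially in $n$.

*Proof.* (a) Grouping sequences by their type of order $j$ gives
$$\sum_x\alpha^{-n\hat H_j(x)}=\sum_T\hat P_T(T)\le L_j.\tag{3}$$
If $\hat k(x)=j>k$, then $\hat H_k(x)\ge\hat H_j(x)+\alpha^jf(n)/2$ by (2), so $P(x)\le\alpha^{-n\hat H_j(x)}L_j^{-3}$ by (1). Since $L_{k+m}\ge L_k^{2m}$ and $L_k\ge4$,
$$P_{\rm over}\le\sum_{j>k}L_j^{-2}\le\sum_{m\ge1}L_k^{-4m}\le2L_k^{-4}.$$

(b) We may assume $k\ge1$. If $\hat k(x)=j<k$, then
$$\hat H_{k-1}(x)-\hat H_k(x)\le\hat H_j(x)-\hat H_k(x)\le\alpha^kf(n)\to0.$$
The left side is a continuous function of the frequencies of $(k+1)$-blocks. It is positive at their stationary values, because $P\notin\mathcal P_{k-1}$. For large $n$, underestimation thus forces the frequencies to lie at least a fixed distance from those values. The blocks form a finite irreducible Markov chain, and for such a chain this event has exponentially small probability [9, Sec. 3.1]. ∎

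## III. THE STOCHASTIC SETTING

The optimal scheme for known $k$ has conditional entropy $E\log|T_k(X)|$ and mutual information $I_k=H(X)-E\log|T_k(X)|$. Theorem 1 compares the simulator with that scheme.

*Theorem 1:* For every $n\ge1$, $f(n)>0$, $k\ge0$, and $P\in\mathcal P_k$:

(a) $Q(\{y:Q(y)\ne P(y)\})\le P_{\rm under}$.

(b) The entropies satisfy
$$H(Y|X)\ge E\log|T_k(X)|-(n+\log e)P_{\rm over},\tag{4}$$
$$H(Y)\le H(X)+nP_{\rm under}.\tag{5}$$

(c) $I(X;Y)\le I_k+(n+\log e)P_{\rm over}$.

Parts (a) and (b) contain [1, Theorem 1], as we check after the proof. Part (c) is a by-product. If $nf(n)\ge6\alpha\log(n+1)$, it combines with Lemma 2(a) to give $I(X;Y)\le I_k+3(n+1)^{-7}$, uniformly in $k$ and $P$. Under the assumptions of Lemma 2(b), Part (a) says that C1 fails only on a set of exponentially small mass.

*Proof.* The simulator averages $P$ over each simulation class:
$$Q(y)=P(M(y))/|M(y)|.$$
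The set $U=\{\hat k<k\}$ is a union of such classes, so $Q(U)=P(U)=P_{\rm under}$. For $y\notin U$, the source is constant on $M(y)\subseteq T_k(y)$, so $Q(y)=P(y)$. This proves (a). Since the two laws agree off $U$ and give $U$ the same mass,
$$H(Y)-H(X)=P_{\rm under}\,\big[H(Y\mid Y\in U)-H(X\mid X\in U)\big]\le nP_{\rm under},$$
where the middle term is zero if $P(U)=0$. This is (5).

Now fix a type class $T$ of order $k$ with $P(T)>0$, and let $\theta$ be the fraction of its members with $\hat k\le k$. Given $X\in T$, the sequence $X$ is uniform on $T$, so $1-\theta=P(\hat k>k\mid T)$. By Lemma 1, $|M(x)\cap T|\ge\theta|T|$ for those members. For the others, $|M(x)\cap T|\ge1$. Hence
$$E\big[\log|M(X)\cap T|\ \big|\ X\in T\big]\ \ge\ \theta\log(\theta|T|)\ \ge\ \log|T|-(1-\theta)(n+\log e),$$
where we used $\log|T|\le n$ and $\theta\ln\theta\ge\theta-1$. Averaging over $T$ gives
$$E\log|M(X)\cap T_k(X)|\ge E\log|T_k(X)|-(n+\log e)P_{\rm over}.\tag{6}$$
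As $H(Y|X)=E\log|M(X)|$, this proves (4).

Finally, the left side of (6) equals $H(X\mid M(X),T_k(X))$, which is at most $H(X\mid M(X))$. Since $Y$ depends on $X$ only through $M(X)$, we have $I(X;Y)\le H(X)-H(X\mid M(X))$, and (c) follows. ∎

*The form of the bounds in [1].* Part (a) is unchanged. Let $P^{(i)}_{\rm over}$ be the maximum of $\hat P_T(\hat k>i)$ over type classes $T$ of order $i$. Part (b) of [1, Theorem 1] asserts
$$H(Y|X)\ge E\log|T_k(X)|-nP_{\rm over}+\min_{i\le k}\log\big(1-N_{n,i}P^{(i)}_{\rm over}\big),\tag{7}$$
$$H(Y)\le H(X)+P_{\rm under}\,[\,n-\log P_{\rm under}],\tag{8}$$
where (7) is vacuous unless all arguments of the logarithm are positive. Clearly (5) implies (8). For (7), put $u=N_{n,k}P^{(k)}_{\rm over}$. By (1), summing over the type classes of order $k$,
$$P_{\rm over}=\sum_TP(T\cap\{\hat k>k\})\le\sum_T\hat P_T(\hat k>k)\le u.$$
Thus $-P_{\rm over}\log e\ge-u\log e\ge\log(1-u)$, and (4) implies (7).

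*Remark on units.* The factor $n$ in (4)–(8) stands for $\log|\mathcal A^n|$. In any other base the same proof applies, with $n\log\alpha$ in its place. The statement in [1] must also be read this way, because (8) can fail in bits with a bare $n$. For example, let $\alpha=n=4$, let $P\in\mathcal P_1$ cycle deterministically through the alphabet, and take $f(4)$ so large that $\hat k\equiv0$. Then $H(X)=0$ and $P_{\rm under}=1$, while $H(Y)=\log_224>4$ bits.

## IV. INDIVIDUAL SEQUENCES

The remaining results of [1] concern each training sequence separately, so averaging does not reach them. For completeness we prove them following the outlines given there. The first says that members of a simulation class have similar statistics of every fixed order.

*Theorem 2 (Direct):* Let $y\in M(x)$ and $D_j=\frac1n\sum_{s\in\mathcal A^j}|n_x(s)-n_y(s)|$. Then $D_j=0$ for $j\le\hat k(x)+1$, and for all $j$,
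$$D_j\le2j\Big(\sqrt{2\alpha^jf(n)\ln\alpha}+1/n\Big).$$
In particular, $D_j=O(\sqrt{f(n)})$ for fixed $j$, provided $f(n)\ge n^{-2}$.

*Proof.* Let $i=\hat k(x)$ and $T=T_i(x)$. The first claim follows from nesting. For $m>i$, $z\in\{x,y\}$, and $w\in\mathcal A^m$, put $c_z(w)=\sum_an_z(wa)$. The divergence of the distribution $n_z(wa)/n$ from $c_z(w)\hat P_T(a|w)/n$ equals $\hat H_i(z)-\hat H_m(z)$, which is at most $\alpha^mf(n)$ by (2). By Pinsker's inequality [7], their $\ell_1$ distance is at most $\varepsilon_m=\sqrt{2\alpha^mf(n)\ln\alpha}$.

The counts $c_z$ arise from the counts $n_z$ on $\mathcal A^m$ by adding the fixed initial block and removing the final one. Hence $\|c_x-c_y\|_1\le nD_m+2$. The triangle inequality gives $D_{m+1}\le D_m+2\varepsilon_m+2/n$, and the bound follows by induction. ∎

As in [1], call a simulator *weakly faithful*, with tolerances $\gamma,\delta\ge0$, if on each input $x$ its output lies with probability at least $1-\delta$ in
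$$S=\{y:\hat H_i(y)\le\hat H_i(x)+\gamma\},\qquad i=\hat k(x).$$

*Theorem 3 (Converse):* Suppose $nf(n)\ge6\alpha\log(n+1)$. On any input $x$, the output $Z$ of a weakly faithful simulator satisfies
$$H(Z|x)\le\log|M(x)|+4\alpha\Big(1+\frac1{f(n)}\Big)\log(n+1)+n\gamma+n\delta+1.$$

If $f(n)\to0$ and $\log n=o(nf(n))$, the hypothesis holds for large $n$. The excess over $\log|M(x)|$ is then $O(\log n/f(n)+n\gamma+n\delta)$, as in [1, Theorem 3]. Here a lower bound on the size of a type class is needed. We obtain it from the classical last-exit argument for Eulerian walks [10].

*Proof.* Let $i=\hat k(x)$ and $T=T_i(x)$. View $x$ as a walk on the states $\mathcal A^i$, and list for each state the symbols emitted from it. Rearrange each nonempty list, keeping its last entry in place. Starting at the initial state, follow the new lists until the list of the current state is exhausted. Counting arrivals and departures shows that this happens at the final state of $x$, and that each state has equally many unused incoming and outgoing transitions.

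Suppose some state has unused exits, and choose the one that $x$ leaves last. Its last exit, to $v$ say, is unused, so $v$ has an unused exit too. Then $v$ is not the final state, so $x$ leaves $v$ later still, a contradiction. Every rearrangement therefore yields a member of $T$, and distinct rearrangements yield distinct members.

A list of length $c\ge1$ and empirical entropy $h$ has at least $\alpha^{ch}(c+1)^{-\alpha}$ distinct rearrangements [7, Theorem 11.1.3]. A fraction at least $1/c$ of them keep the last symbol. The products $ch$ add up to $n\hat H_i(x)$ over at most $\alpha^i$ lists, so $|T|\ge\alpha^{n\hat H_i(x)}L_i^{-2}$. By Lemma 1, $\hat k>i$ on $T\setminus M(x)$. Applying Lemma 2(a) to $\hat P_T$,
$$|M(x)|\,\alpha^{-n\hat H_i(x)}=\hat P_T(M(x))\ge L_i^{-2}-2L_i^{-4}\ge L_i^{-3}.$$

By (3), $|S|\le L_i\,\alpha^{n\hat H_i(x)+n\gamma}$. Conditioning on whether $Z\in S$, we obtain
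$$H(Z|x)\le1+\log|S|+n\delta\le\log|M(x)|+4\log L_i+n\gamma+n\delta+1.$$
Comparing the orders $i$ and $0$ in (2) gives $\alpha^if(n)\le1+f(n)$. Hence $\log L_i\le\alpha(1+1/f(n))\log(n+1)$, which completes the proof. ∎
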